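# Duality Gap of Nonconvex Spectrum Optimization for Multicarrier Systems With Intercarrier Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dual methods for multiuser spectrum optimization rest on a theorem of Yu and Lui: the duality gap per carrier vanishes as the number of carriers $N$ grows. That theorem assumes that distinct carriers do not interfere. This paper removes the assumption for weighted sum-rate maximization with continuous bit loading. The leakage across $d$ carriers, relative to the noise, is bounded by a nonincreasing profile $\gamma(d)$, and the channel is otherwise arbitrary. For $K\ge2$ users with spectral masks, we determine the worst-case gap up to absolute constant factors for every $\gamma$, $K$, and $N$. Without masks, and with leakage measured at the average power level, we prove a bound on the gap per user that is independent of $K$ and has the optimal order when $K\ge N$. In both settings, the worst-case gap per carrier vanishes if and only if $d\gamma(d)\to0$. For inverse-square sidelobes, the worst-case gap per user is $\Theta(\log N)$ with masks and fixed $K$. Over all $K$, it is $\Theta((N^2\log N)^{1/3})$ with masks and $\Theta((N\log N)^{1/2})$ without. The logarithmic growth already occurs in a flat two-user channel.**

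***Index Terms*—Asynchronous crosstalk, discrete multitone (DMT), duality gap, dynamic spectrum management, intercarrier interference (ICI), nonconvex optimization, time sharing.**

## I. Introduction

When several users share a multicarrier channel, their total throughput is not a concave function of their power spectra. A standard remedy is to put a price on each power budget and solve the Lagrangian dual, as in optimal spectrum balancing [2]. Yu and Lui [1] explained why this works. They showed that a *time-sharing* condition implies zero duality gap, and that continuous channels satisfy the condition as the number of carriers, or tones, goes to infinity. Their argument imitates time sharing by finely interleaving two spectra in frequency.

This result has been refined in several ways. Luo and Zhang derived the continuous-frequency statement from Lyapunov's convexity theorem [3], and obtained an $O(1/\sqrt N)$ estimate of the gap per tone [4]. Shapley–Folkman estimates [5], [6] give $O(1/N)$, and Bi and Tang [7] sharpened them and applied them to spectrum management. Recently, Dey and Xu [8] showed that for smooth separable problems, under additional conditions, even the unnormalized gap tends to zero.

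All of these results require the objective to separate across tones. As noted in [1], this fails when the users are not frame-synchronized, because each tone then leaks into the others through its sidelobes. Chan and Yu [9] modeled this intercarrier interference (ICI) and adapted dual methods to it. With ICI, fine interleaving creates interference on every tone, so the argument of [1] breaks down. We are not aware of an earlier estimate of the duality gap for this model.

This paper determines how large the gap can be, for weighted sum rates with continuous bit loading. Our main result gives the worst-case gap under spectral masks, up to absolute constants, for any $K\ge2$ users, any number of tones, and any nonincreasing bound on the leakage. A second result treats the problem without masks, which contains the spectrum problem of [1]. It is sharp when the number of users is large. Together they give a necessary and sufficient condition on the sidelobes for the conclusion of [1] to hold. No continuity is assumed, and the bounds do not depend on the direct channel gains or on the crosstalk within a tone.

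Several tools are borrowed. Random rounding is a classical route to Shapley–Folkman bounds [10], and the use of smoothness to improve such bounds appears in [8]. Our band plans with few boundaries come from the Hobby–Rice theorem [11], applied by repeated halving in the spirit of [12], [13]. The power corrections have the form of empirical-likelihood weights [14], and we analyze them with the logarithmic rate bound of the SCALE algorithm [15]. The worst-case channels use a known property of random sign matrices [16]. The logarithmic cost of a boundary is familiar from the inverse-square Ising chain [17].

Section II describes the model, and Section III states the main results. Section IV proves the upper bounds, and Section V proves the lower bounds. Section VI gives two examples, and Section VII concludes.

## II. Spectrum Optimization With Intercarrier Interference

Let $S_k^n$ be the power of user $k$ on tone $n$. With interference treated as noise, the rate in nats is
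$$r_k^n(S)=\log\left(1+\frac{S_k^n}{\sigma_k^n+\sum_{(j,l)\ne(k,n)}\alpha_{jk}^{ln}S_j^l}\right),$$
where $\sigma_k^n>0$, and $\alpha_{jk}^{ln}\ge0$ is the normalized coupling from user $j$ on tone $l$. A user may leak into its own other tones. Given weights $\omega_k>0$ and budgets $P_k>0$, the problem is
$$\begin{aligned}\text{maximize}\quad&F(S)=\sum_{k=1}^K\omega_k\sum_{n=1}^Nr_k^n(S)\\ \text{subject to}\quad&\sum_nS_k^n\le P_k,\qquad0\le S_k^n\le U_k^n.\end{aligned}\tag{1}$$
The problem is *masked* if all $U_k^n$ are finite, and *unmasked* if all are infinite. The spectrum problem of [1] is the unmasked case with $\alpha_{jk}^{ln}=0$ for $l\ne n$.

The dual objective is
$$g(\lambda)=\sup_{0\le S\le U}\Big\{F(S)+\sum_k\lambda_k\Big(P_k-\sum_nS_k^n\Big)\Big\}.$$
Let $f^*$ be the value of (1), let $g^*=\inf_{\lambda\ge0}g(\lambda)$, and put $\Omega=\sum_k\omega_k$. We study the gap per unit weight,
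$$\Delta=(g^*-f^*)/\Omega.$$
For unit weights, this is the gap per user. Rates are summed over tones, so the asymptotic conclusion of [1] reads $\Delta=o(N)$.

Distances between tones are cyclic: $\delta(l,n)=\min\{|l-n|,N-|l-n|\}$. An *arc* is a set of cyclically consecutive tones.

*Definition 1:* A *leakage profile* is a nonincreasing function $\gamma:\{1,2,\dots\}\to[0,\infty)$. A masked problem has profile $\gamma$ if
$$\sum_j\frac{\alpha_{jk}^{ln}U_j^l}{\sigma_k^n}\le\gamma(\delta(l,n))\quad\text{for all }k\text{ and }l\ne n.\tag{2}$$
An unmasked problem has profile $\gamma$ if, for all $k$ and $1\le d\le N/2$,
$$\sum_j\frac{P_j}{N}\max_{\delta(l,n)=d}\frac{\alpha_{jk}^{ln}}{\sigma_k^n}\le\gamma(d).\tag{3}$$

Thus $\gamma(d)$ bounds the leakage-to-noise ratio at distance $d$, measured at the mask in (2) and at the average power level in (3). Crosstalk within a tone is unrestricted. Symbol misalignment in unwindowed DMT gives a profile of order $d^{-2}$ [9].

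## III. Duality Gap With Coupled Tones

Suppose the band is divided into $m$ equal arcs, each carrying a different spectrum. Define
$$T(d)=\sum_{h=d}^N\gamma(h),\qquad W(L)=\sum_{d=1}^L\log(1+T(d)),\qquad Q(m)=mW(N/m),$$
where $W(0)=0$ and $W$ is interpolated linearly. A tone at distance $d$ from a boundary receives leakage of about $T(d)$ from beyond it. So $Q(m)$ measures the rate lost at the boundaries. Since $W$ is concave and nondecreasing,
$$Q(m)\le Q(am)\le aQ(m)\qquad(a,m\ge1).\tag{4}$$

Using many arcs makes it easy to balance the power budgets, while using few keeps the leakage small. The main results say that this tradeoff determines the duality gap. Let $\kappa=\min\{K,N\}$. Throughout, $m$ in a maximum is an integer, and $c$ denotes a positive absolute constant that may change between occurrences.

*Theorem 1:* Let $K\ge2$ and $N\ge1$, let $\gamma$ be a leakage profile, and put
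$$\Psi=\sqrt\kappa+\max_{1\le m\le\kappa}\min\Big\{\frac N{\sqrt m},\,Q(m)\Big\}.$$
Every masked problem with profile $\gamma$ has $\Delta\le19\Psi$. Some masked problem with profile $\gamma$ and unit weights has $\Delta\ge c\Psi$.

Without masks, a user that is left with spare power can spend it. Balancing the budgets then costs less.

*Theorem 2:* Let $K\ge2$ and $N\ge1$, let $\gamma$ be a leakage profile, and put
$$\Phi(q)=1+\max_{1\le m\le q}\min\Big\{\frac Nm,\,Q(m)\Big\}.$$
Every unmasked problem with profile $\gamma$ has $\Delta\le34\,\Phi(N)$. Some unmasked problem with profile $\gamma$ and unit weights has $\Delta\ge c\,\Phi(\kappa)$. In particular, the bounds have the same order when $K\ge N$.

The proofs occupy Sections IV and V. We first identify the sidelobes for which the conclusion of [1] survives.

*Corollary 1:* Fix $\gamma$ and $K\ge2$, and let $N\to\infty$.

a) For masked and unmasked problems alike, the worst-case $\Delta$ is $o(N)$ if and only if $d\gamma(d)\to0$. When this holds, the convergence is uniform in $K$.

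b) For masked problems, the worst-case $\Delta$ is bounded if and only if $\sum_dd\gamma(d)<\infty$.

*Proof:* By the definition of $W$,
$$\frac N2\log\Big(1+\frac N2\gamma(N)\Big)\le W(N)\le\sum_{d=1}^NT(d)=\sum_{d=1}^Nd\gamma(d).$$
Hence $W(N)=o(N)$ exactly when $d\gamma(d)\to0$. Both $\Psi$ and $\Phi(\kappa)$ are at least $\min\{N,W(N)\}$. Since $Q(m)\le mW(N)$, we also have $\Psi\le\sqrt N+N^{2/3}W(N)^{1/3}$ and $\Phi(N)\le1+\sqrt{NW(N)}$. This proves a).

The "if" part of b) follows from $\Psi\le\sqrt K+KW(N)$. Conversely, a bounded gap forces $W(N)$, and hence $T(1)$, to be bounded. Then $\log(1+T(d))$ is at least a fixed multiple of $T(d)$, so $\sum_dd\gamma(d)<\infty$. ■

Table I lists common cases. In its last three rows, $W(L)$ has order $1$, $\log(2L)$, and $L^{2-p}$, respectively. The entries follow by balancing the two terms in each minimum.

TABLE I
ORDER OF THE WORST-CASE $\Delta$ ($N\ge2$; CONSTANTS DEPEND ONLY ON $\gamma$)

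| Profile | Masked, $K\ge2$ users | Unmasked, worst $K$ |
|---|---|---|
| $\gamma=0$ | $\sqrt\kappa$ | $1$ |
| $0<\sum d\gamma(d)<\infty$ | $\min\{\kappa,\ N^{2/3}\}$ | $\sqrt N$ |
| $\gamma(d)\propto d^{-2}$ | $\min\{\kappa\log(2N/\kappa),\ (N^2\log N)^{1/3}\}$ | $\sqrt{N\log N}$ |
| $\gamma(d)\propto d^{-p}$, $1<p<2$ | $\min\{\kappa^{p-1}N^{2-p},\ N^{p/(2p-1)}\}$ | $N^{1/p}$ |

Note that $g^*$ is concave in the budgets, and that (2) does not involve them. For masked problems with positive budgets, the time-sharing inequality of [1] therefore holds up to the additive error $19\Omega\Psi$.

## IV. Frequency-Sharing Methods

The upper bounds are proved by converting a time-sharing schedule into a single spectrum. We copy different time slots onto different arcs, and then rescale the powers to meet the budgets.

### A. Schedules and Boundaries

A *schedule* is a list of spectra $S^{(1)},\dots,S^{(J)}$, called slots, where $J$ is a power of two. Each slot obeys the masks, and the average powers obey the budgets. Its value is the average of $F(S^{(i)})$. By compactness, the best value $V_J$ is attained.

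*Lemma 1:* $g^*=\sup_JV_J$.

*Proof:* This is the standard interpretation of the dual. Let $V(P)$ be the supremum of the mean of $F$ over finite mixtures of spectra whose mean powers are at most $P$. Averaging the Lagrangian gives $g^*\ge V(P)$.

The function $V$ is concave and nondecreasing. It is finite because $F$ is bounded by a linear function. So it has a supergradient $\lambda\ge0$ at $P$. Any spectrum with total-power vector $p$ satisfies $F(S)\le V(p)\le V(P)+\lambda^T(p-P)$, which gives $g(\lambda)\le V(P)$.

Finally, round the weights of a mixture down to multiples of $1/J$, and fill the remaining slots with the zero spectrum. Letting $J\to\infty$ shows that $V(P)=\sup_JV_J$. ■

Suppose the band is partitioned into at most $m$ arcs. If $n$ is the $d$th tone of the arc $B$, put
$$z_k^n(S)=\frac1{\sigma_k^n}\sum_j\sum_{l\notin B}\alpha_{jk}^{ln}S_j^l,\qquad\tau_n=T(d)+T(|B|+1-d).$$

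*Lemma 2:* If $S$ and $S'$ agree on the arc $B$ containing $n$, then
$$r_k^n(S)\ge r_k^n(S')-\log(1+z_k^n(S)).\tag{5}$$
Moreover,
$$\sum_{l\notin B}\gamma(\delta(l,n))\le\tau_n,\qquad\sum_n\log(1+\tau_n)\le2Q(m).\tag{6}$$

*Proof:* The noise plus interference under $S$ is at most $1+z_k^n(S)$ times that under $S'$. This gives (5).

A shortest path from $n$ to a tone outside $B$ takes at least $d$ steps to the left, or at least $|B|+1-d$ steps to the right. This gives the first part of (6). The arc $B$ contributes at most $2W(|B|)$ to the second sum, so concavity of $W$ and (4) finish the proof. ■

### B. Power Correction

Let $\varphi(t)=t-1-\log t$. This function is convex and nonnegative.

*Lemma 3:* Let $Y_1,\dots,Y_q$ be independent nonnegative random variables with finitely many values, and let $\mu=\sum_i\mathbb EY_i$.

a) There are factors $t_i\in(0,1]$, depending on all the $Y_i$, with $\sum t_iY_i\le\mu$ and
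$$\mathbb E\sum\varphi(t_i)\le3,\qquad\mathbb E\sum\log(1/t_i)\le6\sqrt q.$$

b) If all $Y_i\le1$, there are factors $t_i\in(0,2]$ with $\sum t_iY_i\le\mu$ and
$$\mathbb E\Big[\sum\varphi(t_i)+\mu-\sum t_iY_i\Big]\le7.$$

*Proof:* We may assume $\mu>0$. Put $X=\sum Y_i$ and $Z(\eta)=\sum Y_i/(1+\eta Y_i)$.

a) If $X\le\mu$, take $t_i=1$. Otherwise, choose $\hat\eta>0$ with $Z(\hat\eta)=\mu$, and take $t_i=1/(1+\hat\eta Y_i)$. In the latter case $\sum\varphi(t_i)=\sum\log(1+\hat\eta Y_i)-\hat\eta\mu$. So in both cases
$$\sum\varphi(t_i)=\int_0^\infty(Z(\eta)-\mu)^+d\eta.$$
Write $\eta(Z-\mu)=\zeta-\Lambda$, where
$$\zeta=\eta(Z-\mathbb EZ),\qquad\Lambda(\eta)=\sum_i\mathbb E\frac{\eta^2Y_i^2}{1+\eta Y_i}.$$
The variable $\zeta$ is a sum of independent centered terms, each at most one, and its variance is at most $\Lambda$. Hence $\mathbb E(\zeta-\Lambda)^+\le\mathbb E\zeta^+\le\sqrt\Lambda/2$. The inequalities $x^+\le e^{x-1}$, and $e^x\le1+x+3x^2/4$ for $x\le1$, also give $\mathbb E(\zeta-\Lambda)^+\le e^{-1-\Lambda/4}$.

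The ratio $\Lambda(\eta)/\eta$ is nondecreasing, so $d\eta/\eta\le d\Lambda/\Lambda$. Therefore
$$\mathbb E\sum\varphi(t_i)\le\int_0^1\frac{d\Lambda}{2\sqrt\Lambda}+\int_1^\infty e^{-1-\Lambda/4}d\Lambda<3.$$
For $t\le1$, we have $\log(1/t)=\varphi(t)+(1-t)$ and $(1-t)^2\le2\varphi(t)$. By the Cauchy–Schwarz inequality, $\mathbb E\sum\log(1/t_i)\le3+\sqrt{6q}\le6\sqrt q$.

b) When $X>\mu$, use the factors from a). They give $\sum t_iY_i=\mu$, and contribute at most $3$ to the expectation.

Otherwise, put $\varepsilon=\mu-X$ and $X_2=\sum Y_i^2$. Take $t_i=1+aY_i$ with $a=\min\{1,\varepsilon/X_2\}$, or $a=1$ if $X_2=0$. Then $\sum t_iY_i\le\mu$. Since $\varphi(1+y)\le y^2/2$ for $y\ge0$, the bracketed cost is at most $a^2X_2/2+\varepsilon-aX_2$. This is at most $\varepsilon$, and also at most $\varepsilon^2/X_2$ when $X_2>0$.

Let $\mu_2=\mathbb EX_2$. Both $X$ and $X_2$ have variance at most $\mu_2$, so $\Pr(X_2<\mu_2/2)\le4/\mu_2$. On that event we use the bound $\varepsilon$ and the Cauchy–Schwarz inequality, and elsewhere the bound $\varepsilon^2/X_2$. The contribution to the expectation is at most
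$$\sqrt{\mu_2\cdot4/\mu_2}+2\operatorname{Var}(X)/\mu_2\le4.\qquad■$$

### C. Band Plans With Few Boundaries

The Hobby–Rice theorem [11] states the following. For any integrable $\mathbb R^D$-valued function $w$ on an interval, there is a $\pm1$-valued step function $s$ with at most $D$ jumps such that $\int sw=0$.

*Lemma 4:* Let $w_1,\dots,w_J:[0,N]\to\mathbb R^D$ be integrable, with $J$ a power of two. There is a step function $i:[0,N]\to\{1,\dots,J\}$ with fewer than $2D$ jumps such that
$$\int_0^Nw_{i(x)}(x)\,dx=\frac1J\sum_{j=1}^J\int_0^Nw_j(x)\,dx.$$

*Proof:* We maintain a family of step functions whose integrals $\int w_{i(x)}(x)dx$ have the required average. Start with the $J$ constant functions.

Given a family of even size $J'$, group it into pairs $(i,i')$. Lay the differences $w_{i(x)}(x)-w_{i'(x)}(x)$ end to end, and apply the Hobby–Rice theorem once to the resulting function. From each pair, form a new function that follows $i$ where $s=1$ and $i'$ where $s=-1$. The new family has size $J'/2$ and the required average. So does the family formed with $-s$.

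Together, these two families have at most $2D$ more jumps than the old one. Keeping the one with fewer jumps raises the average number of jumps per function by at most $2D/J'$. Summing over $J'=J,J/2,\dots,2$ gives less than $2D$. ■

### D. Masked Problems

*Proposition 1:* For a masked problem with profile $\gamma$, and any integer $1\le m\le N$,
$$\Delta\le12N/\sqrt m+2Q(m),\qquad\Delta\le11\sqrt\kappa+8Q(\kappa).\tag{7}$$
When $m=1$, the term $2Q(m)$ may be omitted.

*Proof:* Fix an optimal $J$-slot schedule. Divide the band into $m$ arcs of length at most $L=\lceil N/m\rceil\le2N/m$. On each arc, copy an independent, uniformly chosen slot. If each tone kept the rates it has in its own slot, the expected objective would be $V_J$. By (2), (5), and (6), each user loses at most $2Q(m)$ to leakage between arcs. There is no such loss when $m=1$.

For each user, apply Lemma 3a) to its total powers on the arcs, and scale each arc by the resulting factor. The masks and budgets now hold. Interference does not increase, so a tone scaled by $t$ loses at most $\log(1/t)$. The expected loss per user is at most $6L\sqrt m$. Lemma 1 gives the first bound.

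For the second bound, apply Lemma 4 with $D=K+1$ and
$$w_i(x)=\Big(S_1^{(i),n},\dots,S_K^{(i),n},\ \sum_k\omega_kr_k^n(S^{(i)})\Big),\qquad n-1<x\le n.$$
Choose $x_n$ uniformly in $(n-1,n)$, independently for each $n$, and copy slot $i(x_n)$ onto tone $n$. The expected powers, and the expected objective before leakage, are those of the schedule.

The resulting plan has at most $\min\{2K+2,N\}\le4\kappa$ arcs. Leakage therefore costs each user at most $8Q(\kappa)$. A tone is random only if its interval contains a jump, so at most $\min\{2K+1,N\}\le3\kappa$ tones are random. Applying Lemma 3a) to these tones alone costs each user at most $6\sqrt{3\kappa}\le11\sqrt\kappa$ in expectation. ■

### E. Unmasked Problems

Without masks, optimality of the schedule makes the first-order cost of the power correction cancel in expectation. However, the power may now be concentrated on a few tones, so the boundaries must be placed at random.

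*Proposition 2:* For an unmasked problem with profile $\gamma$, and any integer $1\le m\le N$,
$$\Delta\le14N/m+6Q(m).\tag{8}$$
When $m=1$, the term $6Q(m)$ may be omitted.

*Proof:* Fix an optimal $J$-slot schedule. Take $m$ arcs of length at most $L=\lceil N/m\rceil$, and rotate the partition by a uniformly random number of tones. Copy an independent uniform slot onto each arc, obtaining $\tilde S$.

We first bound the leakage. At any fixed position relative to the partition, the expected power of user $j$ is at most $P_j/N$. By (3) and (6), the expectation of $z_k^n(\tilde S)$ at that position is at most the corresponding $\tau_n$. Jensen's inequality gives
$$\mathbb E\sum_n\log(1+z_k^n(\tilde S))\le2Q(m).\tag{9}$$
For the same reason, (9) holds when $\tilde S$ is replaced by a single uniformly chosen slot. When $m=1$, the left side is zero.

Next, we use optimality. Let $u,v$ denote user–tone pairs, each carrying the weight and multiplier of its user, and set $\alpha_{uu}=0$. For a slot $S$, put
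$$I_u=\sigma_u+\sum_v\alpha_{vu}S_v,\qquad b_u=\frac{S_u}{S_u+I_u},\qquad\pi_{vu}=\frac{\alpha_{vu}S_v}{I_u}.$$
The constraints on a schedule are linear, so the Karush–Kuhn–Tucker conditions hold. They provide one vector $\lambda\ge0$ such that, in every slot,
$$\lambda_vS_v=S_v\frac{\partial F}{\partial S_v}=\omega_vb_v-\sum_u\omega_ub_u\pi_{vu}.\tag{10}$$
In particular, $\lambda_vS_v\le\omega_v$.

Consider an arc $B$ that carries the slot $S$, and write $v\in B$ if the tone of $v$ lies in $B$. Let $S^B$ be obtained from $S$ by multiplying $S_v$ by $t_v>0$ for each $v\in B$. The inequalities $\log(1-b+bx)\ge b\log x$, as used in [15], and $\log(1+y)\le y$ give, for $u\in B$,
$$r_u(S^B)-r_u(S)\ge b_u\log t_u-b_u\sum_{v\in B}\pi_{vu}(t_v-1).$$
Put $\chi_v=\sum_{u\notin B}\omega_ub_u\pi_{vu}$. Multiply by $\omega_u$, sum over $u\in B$, and use (10), $b_v\le1$, and $t_v-1\ge-1$. This gives
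$$\sum_{u\in B}\omega_u\big(r_u(S^B)-r_u(S)\big)\ge\sum_{v\in B}\big[-\omega_v\varphi(t_v)+\lambda_vS_v(t_v-1)-\chi_v\big].\tag{11}$$

Condition on the rotation, and choose one factor for each user and arc. If $\lambda_k>0$, apply Lemma 3b) to
$$Y_B=\frac{\lambda_k}{\omega_kL}\sum_{n\in B}\tilde S_k^n\le1.$$
Summed over all arcs, the first two terms of (11) for user $k$ are at least
$$-\omega_kL\Big[\sum_B\varphi(t_B)+\sum_BY_B-\sum_Bt_BY_B\Big].$$
The expectation of this quantity is at least $-7\omega_kL$. If $\lambda_k=0$, apply Lemma 3a) to the total powers on the arcs, which gives $-3\omega_kL$. The scaled spectrum $\hat S$ is feasible, and $\hat S\le2\tilde S$.

It remains to bound two leakage terms. Every arc carries a uniform slot. So the expected sum of the $\chi_v$ is unchanged if all arcs carry the same uniform slot $S$. In that case, exchange the sums over $u$ and $v$. Each pair $u$ contributes at most
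$$\omega_u\frac{z_u(S)}{1+z_u(S)}\le\omega_u\log(1+z_u(S)).$$
By (9), the expected total is at most $2\Omega Q(m)$.

Finally, $\hat S$ agrees with $S^B$ on $B$. By (5), (9), and $\hat S\le2\tilde S$, replacing each $r_u(S^B)$ by $r_u(\hat S)$ costs at most $4\Omega Q(m)$ in expectation. Hence $\mathbb EF(\hat S)\ge V_J-\Omega(7L+6Q(m))$, and Lemma 1 gives (8). ■

*Proof of the upper bounds in Theorems 1 and 2:* For Theorem 1, if $Q(1)>N$, then $\Psi\ge N$, and we use (7) with $m=1$. If $Q(\kappa)\le N/\sqrt\kappa$, then $\Psi\ge\sqrt\kappa+Q(\kappa)$, and we use the second bound in (7).

Otherwise, let $m<\kappa$ be the largest integer with $Q(m)\le N/\sqrt m$. The terms $m$ and $m+1$ of the maximum give $\Psi\ge Q(m)$ and $\Psi\ge N/\sqrt{2m}$. Hence $\Delta\le(12\sqrt2+2)\Psi\le19\Psi$.

For Theorem 2, use (8) with $m=1$ if $Q(1)>N$, and with $m=N$ if $Q(N)\le1$. Otherwise, take the largest $m<N$ with $Q(m)\le N/m$. Then $\Phi(N)\ge\max\{Q(m),N/(2m)\}$, so $\Delta\le34\,\Phi(N)$. ■

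## V. Worst-Case Channels

We now construct channels in which each tone must choose between two colors, and opposite colors leak into each other. A schedule avoids all leakage by using one color at a time. A single spectrum must either mix the colors and pay for leakage, or keep them apart and unbalance the power budgets.

### A. The Cost of Mixing

Let $L$ be a power of two, with $N'=mL\le N$. Divide the first $N'$ tones into $m$ consecutive *blocks* of length $L$. Give each of these tones a color $x_n=\pm1$. A block is *mixed* if it has at least $L/4$ tones of each color. Put $s_j=2\cdot16^j$ for $j\ge0$.

*Lemma 5:* A mixed block contains pairwise disjoint sets $A_j^+,A_j^-$, for all $j$ with $s_j\le L$, with the following properties. Each $A_j^\pm$ consists of $\lceil s_j/6\rceil$ tones of color $\pm$, and $A_j^+\cup A_j^-$ lies within $s_j$ consecutive tones.

*Proof:* Tile the block by windows of length $s=s_j$. Their average number of positive tones lies in $[s/4,3s/4]$. Either some tile has a count in this range, or one is below it and another is above. In the latter case, sliding a window between them produces the count $s/2$.

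So, for each $j$, some window of length $s_j$ has at least $s_j/4$ tones of each color. Remove from it all the smaller chosen windows, whose total length is at most $s_j/15$. At least $s_j/6$ tones of each color remain. ■

A user may try to reduce leakage by lowering its power near a boundary. The next lemma allows for this. For arbitrary levels $u_n>0$, define
$$y_n=\sum_{l:\,x_l\ne x_n}\gamma(|l-n|)u_l,\qquad E=\sum_{n=1}^{N'}\big[\varphi(u_n)+\log(1+y_n)\big].\tag{12}$$

*Lemma 6:* If $N<2mL$ and at least $m/2$ blocks are mixed, then $E\ge c\min\{mL,\,mW(L)\}$.

*Proof:* We use the inequality
$$\log(1+a)\le4[\varphi(u)+\log(1+au)]\qquad(a\ge0,\ u>0).\tag{13}$$
For $u\ge1/2$, it follows from $\log(1+a)\le2\log(1+a/2)$. For $u<1/2$, it follows from $1+a\le(1+au)/u$ and $\log(1/u)\le4\varphi(u)$.

First, consider leakage within a block. Put $a_j=s_j\gamma(s_j-1)$ and $q=\lceil s_j/6\rceil$. In a mixed block, let $\bar u$ be the mean level on $A_j^+$. By convexity and (13), the $\varphi$-terms on $A_j^+$ and the logarithmic terms on $A_j^-$ total at least
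$$q\big[\varphi(\bar u)+\log(1+q\gamma(s_j-1)\bar u)\big]\ge\frac{s_j}{144}\log(1+a_j).$$
The sets are disjoint, so
$$E\ge\frac m{288}\sum_{j:\,s_j\le L}s_j\log(1+a_j).\tag{14}$$

Second, consider leakage between blocks. We may assume $E<mL/192$. Since $\varphi(1/2)>1/6$, fewer than $mL/32$ tones have $u_n<1/2$. Fewer than $m/4$ blocks contain more than $L/8$ such tones. Hence at least $m/4$ blocks have, in each color, at least $L/8$ tones with $u_n\ge1/2$. Call these blocks good. If $n$ lies in block $b'$, then
$$y_n\ge y_n':=\frac L{16}\sum_{b\text{ good}}\gamma\big((|b-b'|+1)L\big).$$
Put $\theta=L\sum_{h=1}^m\gamma(hL)$, so that $y_n'\le\theta$. For fixed $b$, the number $|b-b'|+1$ takes each of the values $1,\dots,\lceil m/2\rceil$. By monotonicity of $\gamma$, it follows that $\sum_ny_n'\ge mL\theta/128$. Concavity of $\log(1+y)$ on $[0,\theta]$ now gives
$$E\ge\frac{mL}{128}\log(1+\theta).\tag{15}$$

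Finally, we compare these bounds with $W(L)$. Since $N<2mL$, monotonicity gives $T(L)\le2\theta$. The integer ranges $[s_j-1,16s_j-1)$ with $s_j\le L$ cover $[1,L)$, and $\gamma$ sums to at most $15a_j$ on the $j$th range. For $d\le L$, therefore,
$$\log(1+T(d))\le15\sum_{j:\,d/16<s_j\le L}\log(1+a_j)+2\log(1+\theta).$$
Summing over $d$ gives
$$W(L)\le240\sum_{j:\,s_j\le L}s_j\log(1+a_j)+2L\log(1+\theta).$$
By (14) and (15), $E\ge c\,mW(L)$. ■

### B. The Cost of Imbalance

We need the following known fact [16]. A proof is included to fix the constants.

*Lemma 7:* Let $R=1$ if $m=1$, and $R=160m$ otherwise. There is an $R\times m$ matrix $H$ of signs such that $\|Hw\|_1\ge R\|w\|_2/6$ for all $w\in\mathbb R^m$.

*Proof:* The case $m=1$ is trivial. Otherwise, choose independent uniform signs. For a unit vector $w$, the variable $\xi=|(Hw)_1|$ has $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. By Hölder's inequality, $\mathbb E\xi>1/2$. Thus $\mathbb Ee^{-\xi/4}\le1-1/8+1/32\le e^{-3/32}$. Also, $\mathbb Ee^\xi\le2e^{1/2}$. By Markov's inequality, $R/4\le\|Hw\|_1\le2R$ except with probability at most $2e^{-R/32}=2e^{-5m}$.

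The unit sphere has a $1/32$-net with at most $65^m$ points, so some $H$ satisfies these bounds on the whole net. Its norm from $\ell_2$ to $\ell_1$ is then at most $64R/31$. Every unit vector thus has $\|Hw\|_1\ge R/4-2R/31\ge R/6$. ■

*Proposition 3:* Let $L$ be a power of two with $mL\le N$, and suppose that $L=1$ or $N<2mL$. There are problems with $2R$ users, unit weights, and profile $\gamma$ for which
$$\Delta\ge c\min\{L\sqrt m,\,mW(L)\}\ \ \text{(masked)},\qquad\Delta\ge c\min\{L,\,mW(L)\}\ \ \text{(unmasked)}.$$
When $L=1$, the term $mW(L)$ may be omitted from each minimum.

*Proof:* Index the users by $(i,\epsilon)$, with $1\le i\le R$ and $\epsilon=\pm1$. On the tones of block $b$, user $(i,\epsilon)$ has color $\epsilon H_{ib}$. Each of the first $N'$ tones then has $R$ users of each color. All budgets are $N'/2$. In the masked problem, all masks are one.

Let $\rho$ be a large parameter. On the first $N'$ tones, the noise is $1/\rho$. The coupling between user–tone pairs of opposite colors is $\rho$ on the same tone, and $\gamma(|l-n|)/(R\rho)$ on distinct tones $l,n$. All other couplings are zero, and the noise on the remaining tones is $\rho$. Since $\delta(l,n)\le|l-n|$, conditions (2) and (3) hold for the respective problems.

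Consider the two-slot schedule in which each slot gives unit power to all pairs of one color. It meets the budgets and has no interference. Hence $g^*\ge RN'\log\rho$.

Now take any feasible spectrum. For $n\le N'$, let $x_n$ be the color of a user with the largest power on tone $n$. Call the $R$ pairs of that color on tone $n$ *active*. Let $u_n$ be their mean power, and define $y_n$ by (12).

An active pair has rate at most $\log\rho+\log(1/\rho+S_k^n/(1+y_n))$. Any other pair on these tones has rate at most $1/\rho$. The remaining tones give each user at most $N/\rho$. As $\rho\to\infty$, the product of $1/\rho+S_k^n/(1+y_n)$ over active pairs converges uniformly over colorings and feasible spectra. Therefore
$$\liminf_{\rho\to\infty}(g^*-f^*)\ge\inf G,\qquad G=\sum_{\text{active}}\log\frac1{S_k^n}+R\sum_{n\le N'}\log(1+y_n),\tag{16}$$
where the infimum is over all colorings and all feasible spectra with positive active powers. There are two cases.

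Suppose first that at least $m/2$ blocks are mixed. This requires $L\ge2$. There are $RN'$ active pairs, and their total power is at most $RN'$. Hence
$$\sum_{\text{active}}\log(1/S_k^n)\ge\sum_{\text{active}}\varphi(S_k^n)\ge R\sum_n\varphi(u_n).$$
By Lemma 6, $G\ge RE\ge cR\min\{mL,mW(L)\}$.

Suppose instead that more than $m/2$ blocks are not mixed. Let $w_b$ be the sum of the colors in block $b$. Then $\|w\|_2^2\ge mL^2/8$. User $(i,\epsilon)$ is active on $M=(N'+\epsilon(Hw)_i)/2$ tones.

In the masked problem, $\log(1/S_k^n)\ge1-S_k^n\ge0$. This user therefore contributes at least $(M-N'/2)^+$ to the first sum in (16). So
$$G\ge\|Hw\|_1/2\ge RL\sqrt m/34.$$

In the unmasked problem, Jensen's inequality shows that the user contributes at least $M\log(2M/N')$, read as zero if $M=0$. For $|a|\le1$, we have $(1+a)\log(1+a)+(1-a)\log(1-a)\ge a^2$. The two users $(i,\pm1)$ thus contribute at least $(Hw)_i^2/(2N')$ together. So
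$$G\ge\frac{\|Hw\|_1^2}{2N'R}\ge\frac{RL}{576}.$$

Since $\Omega=2R$, taking $\rho$ large proves the proposition. When $L=1$, only the second case occurs. ■

*Proof of the lower bounds in Theorems 1 and 2:* Given $m\le\kappa$, put $m'=\max\{1,\lfloor m/320\rfloor\}$. Then $m/640\le m'\le m$, and the construction with $m'$ blocks uses at most $K$ users.

Let $L$ be the power of two in $(N/(2m'),N/m']$. Then $L\sqrt{m'}\ge N/(2\sqrt m)$ and $L\ge N/(2m)$. By concavity and (4),
$$m'W(L)\ge Q(m')/2\ge Q(m)/1280.$$
Proposition 3 thus attains the $m$th term of each maximum, up to an absolute constant. Taking instead $m=\kappa$ and $L=1$ attains the terms $\sqrt\kappa$ and $1$.

To obtain exactly $K$ users, take as many noninteracting copies of the construction as fit, and add isolated users. The copies contain at least half of the users. Gaps are nonnegative and add over noninteracting groups, so $\Delta$ decreases by at most a factor of two. ■

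## VI. Examples

### A. Two-User Flat Channel

The channels of Section V have very high signal-to-noise ratios, and those with $m>1$ may have self-leakage. Neither feature is needed for a logarithmic gap.

Consider two users with unit weights, unit noise, budgets $N$, and a flat finite mask $U\ge2$. The crosstalk coefficient within a tone is $\alpha\ge1$. Between tones at distance $d$, it lies in $[a/d^2,b/d^2]$, where $0<a\le b$. There is no self-leakage. The parameters $U,\alpha,a,b$ do not depend on $N$.

*Proposition 4:* For this channel, $g^*-f^*=\Theta(\log N)$ as $N\to\infty$ through powers of two.

*Proof:* The upper bound follows from Theorem 1 with $\gamma(d)=bU/d^2$. Below, the positive constants $c_i$ depend only on the channel parameters.

Letting the users take turns at power two gives $g^*\ge N\log3$. Put $E_0=N\log3-f^*$ and
$$\psi(x,y)=\log3+\frac{x+y-2}3-\log\Big(1+\frac x{1+\alpha y}\Big)-\log\Big(1+\frac y{1+\alpha x}\Big).$$
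The two rate terms total at most $\log(1+x+y)$, with strict inequality if $xy>0$. Hence $\psi\ge0$, with equality only at $(2,0)$ and $(0,2)$. By the power budgets, an optimal spectrum satisfies
$$E_0\ge\sum_n\psi(S_1^n,S_2^n)+(\text{total rate lost to ICI}).$$

Say that a user *owns* a tone if its power there is at least $3/2$ and the other user's is at most $1/2$. By compactness, $\psi\ge c_1$ on unowned tones, so there are at most $E_0/c_1$ of them. On an owned tone, leakage $z$ costs the owner at least $c_2\min\{1,z\}$.

We may assume $E_0\le\sqrt N$. Each user owns at most $2N/3$ tones, so for large $N$ each owns at least $N/4$. Color the tones by owner, color the unowned tones arbitrarily, and apply Lemma 5 to the whole band.

If $12\sqrt N/c_1\le s_j\le N$, each of $A_j^\pm$ contains at least $s_j/12$ owned tones. Each owned tone of $A_j^-$ then receives leakage at least $a/(8s_j)$. These tones together lose at least $c_3$. The sets are disjoint, and the number of such $j$ is of order $\log N$. Hence $E_0\ge c_4\log N$ for large $N$. ■

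Without ICI, the same channel has zero gap for every even $N$. Indeed, $\psi\ge0$ gives $g(1/3,1/3)=N\log3$, and splitting the band in half attains this value.

### B. Integer Bit Loading

In the synchronous case, the conclusion of [1] extends to integer bit loading. With ICI it does not, however fast a strictly positive profile decays.

Take two users with unit noise, unit masks, and budgets $N/2$, where $N$ is even. Let every coupling between the two users be positive, with no self-leakage. Round the rate of each tone down to a whole number of bits. A tone then carries a bit only if its user transmits at the mask and the other user is silent on all tones. A single spectrum thus achieves at most $N/2$ bits. Taking turns achieves $N$ bits, so the gap is at least $N/2$ bits. The restriction to continuous bit loading in Theorem 1 therefore cannot be dropped.

## VII. Conclusion

For weighted sum-rate maximization with continuous bit loading, asymptotically zero duality gap does not require the tones to decouple. Over channels with a nonincreasing leakage profile $\gamma$, it holds exactly when $d\gamma(d)\to0$. At finite $N$, the gap is set by a tradeoff between leakage across the boundaries of a band plan and imbalance in the power budgets. This tradeoff gives the worst-case order for every $K\ge2$ with masks, and for $K\ge N$ without masks.

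The absolute constants have not been optimized, and the unmasked bounds need not match when $K$ is small. Also, the results concern the value of the dual problem. With ICI the dual objective no longer separates across tones, and evaluating it efficiently is a separate question.
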